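\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\Qo}{\mathbb Q_{\rm odd}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Rigidity in exterior control]{Rigidity and an arithmetic dichotomy in the exterior control of the fractional heat equation for $s\le\frac12$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation for $(-\Delta)^s$, $0<s\le\frac12$, in a bounded open set $\Omega\subset\R^N$, controlled through its values in an exterior open set $\cO$. If $\cO$ is bounded, we prove that two snapshots of the state on any nonempty open subset of $\Omega$ determine the whole trajectory between them, including the control. Moreover, whatever the time horizon, no two distinct steady states can be joined and no eigenfunction can be driven to zero. Under a positivity constraint, one bounded steady state cannot even be approximated from another in a fixed time, and the minimal transition time tends to infinity as $s\downarrow\frac12$. For $\Omega=(-1,1)$ we classify all control regions, bounded or not, whose boundary has measure zero. Some pair of distinct steady states can be joined, with or without positivity of the control, exactly when, up to a null set, either $\cO$ is the whole exterior, or $\cO$ contains one of the two exterior half-lines and $s$ is a rational number with odd denominator.
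\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the exterior control system
\begin{equation}\label{main}
\begin{cases}
\partial_tu+(-\Delta)^su=0&\mbox{in }\Omega\times(0,T),\\
u=g\mathbf 1_{\cO}&\mbox{in }(\R^N\setminus\Omega)\times(0,T),\\
u(\cdot,0)=u_0&\mbox{in }\Omega,
\end{cases}
\end{equation}
where $0<s<1$, $\Omega\subset\R^N$ is a nonempty bounded open set, and the control $g$ acts in a nonempty open set $\cO\subset\R^N\setminus\overline\Omega$. We ask whether, for $s\le\frac12$, the control can move the system exactly from one equilibrium to another, and whether it can do so while remaining non-negative.

For the classical heat equation, positive steady states can be joined by non-negative controls after a waiting time \cite{LTZ,PZ}. For the fractional equation on an interval, null controllability is governed by the threshold $s=\frac12$; see \cite{BH} for interior controls and \cite{WZ} for exterior ones. Positivity constraints were added in \cite{BWZ} for interior controls. Our starting point is the work of Antil, Biccari, Ponce, Warma and Zamorano \cite{ABPWZ}, which treats non-negative controls in a bounded exterior region for $s>\frac12$, and asks about higher dimensions and about the dependence of the minimal time on $s$.

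For $s\le\frac12$, the negative statements in these papers, and those in \cite{Ko}, say that \emph{some} initial datum cannot be driven to zero. This leaves open whether any given transition can be performed. The system is approximately controllable in every time \cite{Wa,RS}, so one could hope that the obstruction concerns only data with many high frequencies. Individual states have been studied for two related models. For the spectral fractional Laplacian with a scalar control of fixed shape, Micu and Zuazua \cite{MZ} showed that the space of null controllable states may be trivial. For $s=\frac12$ on the circle, with a source supported in an arc, Hartmann and Koenig \cite{HK} showed that this space is dense but contains no nonzero analytic function. Neither result covers \eqref{main}.

We prove the following for $0<s\le\frac12$.

\begin{itemize}
\item[(i)] If $\cO$ is bounded, the system is rigid in every dimension (Theorem \ref{rigid}). The restrictions of $u(\cdot,0)$ and $u(\cdot,T)$ to any nonempty open subset of $\Omega$ determine $u$ and $g$. Thus each reachable state is reached by exactly one control, although the control depends on one more variable than the state. No two distinct steady states can be joined, and no eigenfunction is null controllable.

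\item[(ii)] Let $\Omega=(-1,1)$. If $\cO$ is the whole exterior, steady states can be joined in any time, provided that the difference of their exterior data lies in a certain subspace of $C_c^\infty(\cO)$ of finite codimension. If both data have a positive lower bound and the time is large, the control can be taken non-negative. The same holds for $\cO=(1,\infty)$ when $s$ is a rational number with odd denominator (Theorem \ref{flex}).

\item[(iii)] On the interval there are no further possibilities, among regions with $|\partial\cO|=0$ (Theorem \ref{class}). For example, a control in $(1,\infty)$ can join distinct steady states if $s=\frac13$ or $s=\frac25$. It cannot do so if $s=\frac14$, if $s=\frac12$, or if $s<\frac12$ is irrational.

\item[(iv)] In the rigid cases, a positivity constraint also rules out approximate transitions between distinct bounded steady states in a fixed time. For bounded $\cO$, in every dimension, the minimal constrained time between any two such states tends to infinity as $s\downarrow\frac12$ (Theorem \ref{positive}).
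\end{itemize}

The negative results follow from a unique continuation theorem for solutions with compact support in time (Theorem \ref{ucp}). The usual antilocality of $(-\Delta)^s$ \cite{SG,GSU} applies to a solution that vanishes in an open set of space-time. Here the solution vanishes only on the top and the bottom of the cylinder in which it solves the equation.

After a Fourier--Laplace transform, a gap in the spatial support becomes exponential decay in a half-plane. When $2s\le1$, Carlson's theorem turns this decay into vanishing on the characteristic curve $z=-k^{2s}$. We show that the zeros then propagate from one branch of this curve to another, until the transform must vanish identically. With a single gap on the line, the propagation stops exactly when an odd multiple of $s$ is an integer. These are the orders for which the symmetric $2s$-stable process belongs to one of Doney's classes, where the Wiener--Hopf factors are finite products \cite{Do,Ku}. Our construction of controls uses a form of Doney's factorization, together with the flatness ansatz of \cite{LMR}, which here has finitely many terms. A theorem of Carlson type is also used, for a Mellin transform of the heat semigroup, in the entanglement principle of Feizmohammadi and Lin \cite{FL}; see also \cite{LL}. That principle concerns sums of fractional powers applied to functions that all vanish in the observation set.

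Section \ref{sec2} contains the definitions, the main statements and some complex analysis. The unique continuation theorem is proved in Section \ref{sec3}, and the main results in Section \ref{sec4}. Section \ref{sec5} lists open problems.

\section{Notations, main results and preliminaries}\label{sec2}

\subsection{The fractional Laplace operator and the notion of trajectory}

We use the Fourier transform $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. The operator $A=A_s=(-\Delta)^s$ has symbol $|\xi|^{2s}$, that is,
\[
A\phi(x)=C_{N,s}\,{\rm P.V.}\int_{\R^N}\frac{\phi(x)-\phi(y)}{|x-y|^{N+2s}}\,dy .
\]
If $\phi$ is a Schwartz function, then $|A\phi(x)|\le C(1+|x|)^{-N-2s}$. Hence $A$ acts by duality on $\mathcal L^1_s:=L^1(\R^N;(1+|x|)^{-N-2s}dx)$. By an \emph{eigenfunction} we mean an eigenfunction of $A$ in $\Omega$ with zero exterior condition.

Let $\mathcal M_s$ be the space of Radon measures $u$ on $\R^N\times\R$ such that $(1+|x|)^{-N-2s}$ is $|u|$-integrable over $\R^N\times I$ for every bounded interval $I$. For open sets $\omega\subset\R^N$ and $I\subset\R$, we say that $u$ \emph{solves the equation in $\omega\times I$} if
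\[
\int(-\partial_t\phi+A\phi)\,du=0\qquad\mbox{for all }\phi\in C_c^\infty(\omega\times I).
\]

\begin{definition}
A \emph{trajectory} on $[0,T]$ is a real function $u\in L^1((0,T);\mathcal L_s^1)$ that vanishes for a.e.\ $x\notin\Omega\cup\cO$, solves the equation in $\Omega\times(0,T)$, and satisfies $u|_\Omega\in C([0,T];L^2(\Omega))$. Its \emph{control} is $g=u|_{\cO\times(0,T)}$. A \emph{steady state} is a trajectory independent of $t$. The trajectory $u$ \emph{joins} the steady states $v^0$ and $v^1$ if $u(\cdot,0)=v^0$ and $u(\cdot,T)=v^1$ in $\Omega$.
\end{definition}

The weak solutions used in \cite{ABPWZ} are trajectories. A cutoff in time shows that every trajectory satisfies
\begin{equation}\label{green}
\int_0^T\!\!\int_{\R^N}u\,(-\partial_t\phi+A\phi)\,dx\,dt=\int_\Omega(u\phi)(x,0)\,dx-\int_\Omega(u\phi)(x,T)\,dx
\end{equation}
for all $\phi\in C_c^\infty(\Omega\times\R)$.

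For $\gamma\in L^\infty(\cO)$, we denote by $v_\gamma=v_{s,\gamma}$ the steady state that equals $\gamma$ in $\cO$ and is given in $\Omega$ by the Poisson integral of $\gamma$; see \cite{Bo}. The map $\gamma\mapsto v_\gamma$ is linear and preserves positivity, and $\|v_\gamma\|_\infty\le\|\gamma\|_\infty$. If $\Omega=(-1,1)$ and $\gamma\in C_c^\infty(\cO)$, then $v_\gamma$ is the variational solution and belongs to $H^s(\R)$.

\subsection{Main results}

Let $\Qo$ be the set of rational numbers with odd denominator. We say that \emph{condition} (R) holds if $0<s\le\frac12$ and at least one of the following is true.
\begin{itemize}
\item[(R1)] $N\ge1$ and $\cO$ is bounded.
\item[(R2)] $\Omega=(-1,1)$, the complement of $\Omega\cup\cO$ contains a nonempty open interval, and $s\notin\Qo$.
\item[(R3)] $\Omega=(-1,1)$, and the complement of $\Omega\cup\cO$ contains a nonempty open interval on each side of $\Omega$.
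\end{itemize}

Our first result is the rigidity of the system under this condition.

\begin{theorem}\label{rigid}
Assume {\rm(R)}. Let $T>0$, let $\omega\subset\Omega$ be a nonempty open set, and let $u,\overline u$ be trajectories on $[0,T]$.
\begin{enumerate}
\item If $u(\cdot,0)=\overline u(\cdot,0)$ and $u(\cdot,T)=\overline u(\cdot,T)$ in $\omega$, then $u=\overline u$ a.e.\ in $\R^N\times(0,T)$. In particular, the two controls are equal.
\item If $u(\cdot,0)=v^0$ and $u(\cdot,T)=v^1$ in $\omega$, where $v^0,v^1$ are steady states, then $v^0=v^1=u$.
\item If $u(\cdot,0)-\overline u(\cdot,0)$ is, in $\Omega$, a nonzero finite linear combination of eigenfunctions, then $u(\cdot,T)\ne\overline u(\cdot,T)$ in $L^2(\omega)$.
\end{enumerate}
\end{theorem}

The second result constructs transitions in two situations where (R) fails.

\begin{theorem}\label{flex}
Let $\Omega=(-1,1)$ and $0<s\le\frac12$. Assume either
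\[
\mbox{{\rm(I)} }\ \cO=\R\setminus[-1,1],\qquad\mbox{or}\qquad\mbox{{\rm(II)} }\ \cO=(1,\infty)\ \mbox{ and }\ s\in\Qo .
\]
There is a subspace $\mathcal G\subset C_c^\infty(\cO)$ of finite codimension with the following property. For each $\gamma\in\mathcal G$ there are finitely many functions $v_j\in H^s(\R)\cap L^\infty(\R)$, with $v_0=v_\gamma$, such that
\begin{equation}\label{flat}
u_\chi(x,t):=\sum_{j\ge0}\chi^{(j)}(t)\,v_j(x)
\end{equation}
is a trajectory for every real $\chi\in C^\infty(\R)$.

Consequently, every steady state $v^0$ can be joined to $v^1=v^0+v_\gamma$ in every time $T>0$. If $v^0,v^1\ge\alpha$ in $\cO$ for a constant $\alpha>0$, then for large $T$ they can be joined with a non-negative control.
\end{theorem}

These two theorems give the classification on the interval.

\begin{theorem}\label{class}
Let $\Omega=(-1,1)$, $0<s\le\frac12$ and $|\partial\cO|=0$. The following assertions are equivalent.
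\begin{enumerate}
\item Some two distinct steady states can be joined in some time.
\item Some two distinct steady states, both positive in $\Omega\cup\cO$, can be joined in some time with a bounded non-negative control.
\item For some $T>0$, or equivalently for every $T>0$, there is a nonzero trajectory with $u(\cdot,0)=u(\cdot,T)=0$ in $\Omega$.
\item Up to a null set, either $\cO=\R\setminus[-1,1]$, or $\cO$ contains one of the half-lines $(-\infty,-1)$, $(1,\infty)$ and $s\in\Qo$.
\end{enumerate}
\end{theorem}

For the last result, fix two distinct non-negative functions $\gamma^0,\gamma^1\in L^\infty(\cO)$ and let $s$ vary in $(0,1)$. Set
\[
d(s,T):=\inf\big\{\|u(\cdot,T)-v_{s,\gamma^1}\|_{L^2(\Omega)}:\ u\ge0\mbox{ is a trajectory, }u(\cdot,0)=v_{s,\gamma^0}\mbox{ in }\Omega\big\}.
\]
Let $T_{\min}(s)\in[0,\infty]$ be the infimum of the times in which a non-negative trajectory joins $v_{s,\gamma^0}$ to $v_{s,\gamma^1}$. By the comparison principle, the weak solutions that start from $v_{s,\gamma^0}$ and have non-negative controls are among these trajectories.

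\begin{theorem}\label{positive}
Assume that {\rm(R)} holds for $s=s_*$. For every $T>0$ there is $\varepsilon>0$ such that
\[
d(s,T)\ge\varepsilon\qquad\mbox{whenever }|s-s_*|\le\varepsilon .
\]
In particular, $T_{\min}(s)\to\infty$ as $s\downarrow\frac12$ if $\cO$ is bounded, or if $\Omega=(-1,1)$ and $\cO$ is not dense in the exterior.
\end{theorem}

\subsection{Some tools from complex analysis}

Let $0<s\le\frac12$ and
\[
\zeta:=e^{2\pi is}\ne1,\qquad\C_\pm:=\{k\in\C:\pm\im k>0\}.
\]
Powers and logarithms are taken on the principal branch. For $a\in\R$, let $\cE_\pm(a)$ be the space of holomorphic functions $G$ on $\C_\pm\times\C$ such that, for some $C>0$ and $M\in\mathbb N$,
\begin{equation}\label{classE}
|G(k,z)|\le C\big(1+|k|+|z|+|\im k|^{-1}\big)^Me^{M|\re z|+a\im k}.
\end{equation}
The space $\cE_+(a)$ increases with $a$, and $\cE_-(a)$ decreases. Both are stable under multiplication by $z$, $k^{\pm1}$ and $k^{\pm2s}$. The substitution $k\mapsto-k$ maps $\cE_\pm(a)$ onto $\cE_\mp(-a)$.

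These spaces are also stable under division. If $G\in\cE_\pm(a)$ vanishes on the curve $z+ck^{2s}=0$, where $c\in\C$, then
\begin{equation}\label{div}
G/(z+ck^{2s})\in\cE_\pm(a).
\end{equation}
Indeed, the quotient is holomorphic, and its bound is clear for $|z+ck^{2s}|\ge1$. In the remaining disc it follows from the maximum principle in $z$.

Negative powers of $|\im k|$ can be removed where a function is holomorphic across the real axis. If $h$ is holomorphic near the disc $|k-x|\le r$, with $x\in\R$, then
\begin{equation}\label{disc}
\sup_{|k-x|\le r/2}|h(k)|\le C_{r,M}\sup_{|k-x|=r}|\im k|^M|h(k)|.
\end{equation}
This is the maximum principle for $((k-x)^2-r^2)^Mh(k)$, since $|(k-x)^2-r^2|=2r|\im k|$ on the circle.

We use Carlson's theorem in the following form \cite[\S5.8]{Ti}: a function that is holomorphic and of exponential type in a closed half-plane, and is $O(e^{-c|k|})$ on the boundary line for some $c>0$, vanishes identically. The next lemma is where the threshold $s=\frac12$ enters.

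\begin{lemma}\label{carlson}
Let $\theta$ be an integer power of $\zeta$, and let $G_\pm\in\cE_\pm(a_\pm)$ with $a_+<a_-$. Suppose that $h$ is holomorphic in $\{\re k>0\}$ and that, in this half-plane,
\[
h(k)=G_\pm(k,-\theta k^{2s})\qquad\mbox{for }\pm\im k>0 .
\]
Then $h\equiv0$.
\end{lemma}

\begin{proof}
After multiplication by $e^{i(a_++a_-)k/2}$, we may assume that $a_\pm=\mp\delta$ with $\delta>0$. Then
\[
|h(k)|\le C\big(1+|k|+|\im k|^{-1}\big)^Me^{M|\re(\theta k^{2s})|-\delta|\im k|}.
\]
By \eqref{disc}, $h$ has exponential type in $\{\re k\ge2\}$. On the line $\re k=2$ we have $\re(\theta k^{2s})=o(|k|)$. This is clear if $s<\frac12$, and for $s=\frac12$ it holds because $\theta=\pm1$. Hence $h(k)=O(e^{-\delta|k|/2})$ on that line, and Carlson's theorem applies.
\end{proof}

\section{Unique continuation for solutions with compact support in time}\label{sec3}

No sign condition is imposed in this section. Its purpose is to prove the following theorem.

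\begin{theorem}\label{ucp}
Let $0<s\le\frac12$ and let $\omega\subset\R^N$ be an open ball. Let $u\in\mathcal M_s$ vanish for large $|t|$ and solve the equation in $\omega\times\R$. Then $u=0$ in each of the following cases.
\begin{itemize}
\item[(a)] $u$ has compact support.
\item[(b)] $N=1$, $s\notin\Qo$, and $u=0$ in $W\times\R$ for a nonempty open interval $W$.
\item[(c)] $N=1$, and $u=0$ in $(W\cup W^*)\times\R$ for nonempty open intervals $W,W^*$ on opposite sides of $\omega$.
\end{itemize}
\end{theorem}

We first regularize. It suffices to prove that $u*\varrho=0$ for every $\varrho\in C_c^\infty(\R^{N+1})$ supported near the origin. The function $u*\varrho$ satisfies the same hypotheses once $\omega$, $W$ and $W^*$ are slightly reduced. The function $F:=u*(\partial_t\varrho+A\varrho)$ then vanishes in $\omega\times\R$ and for large $|t|$. Both functions are $O((1+|x|)^{N+2s})$, because $1+|y|\le(1+|x|)(1+|x-y|)$. Put
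\[
\widetilde u(x,z):=\int_\R e^{-zt}(u*\varrho)(x,t)\,dt,\qquad\widetilde F(x,z):=\int_\R e^{-zt}F(x,t)\,dt .
\]
These functions are entire in $z$, and
\begin{equation}\label{lap}
\widetilde F=(z+A)\widetilde u,\qquad\widetilde F=0\ \mbox{ for }x\in\omega,\qquad|\widetilde u|+|\widetilde F|\le C(1+|x|)^{N+2s}e^{M|\re z|}.
\end{equation}
The first identity holds in $\mathcal S'(\R^N)$, by Fubini's theorem. We have to show that $\widetilde u=0$.

\subsection{Compact support, in any dimension}

We start with a lemma on a difference equation.

\begin{lemma}\label{mono}
Let $\epsilon\in\{1,-1\}$ and $\delta>0$. Let $\mathcal R$ and $J$ be entire functions on $\C^2$ such that
\begin{equation}\label{diff}
\mathcal R(\sigma,z)-\mathcal R(\sigma+i\pi,z)=(z+e^{2s\sigma})J(\sigma,z),\qquad J(\sigma+i\pi,z)=\epsilon J(\sigma,z).
\end{equation}
If $R(k,z):=\mathcal R(\log k,z)$ belongs to $\cE_+(-\delta)$, then $J\equiv0$.
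\end{lemma}

\begin{proof}
For $n\in\Z$, set
\[
h_n(\sigma):=\mathcal R(\sigma+in\pi,-e^{2s\sigma}),\qquad\psi(\sigma):=e^{2s\sigma}J(\sigma,-e^{2s\sigma}).
\]
Evaluating \eqref{diff} at $(\sigma+in\pi,-e^{2s\sigma})$ gives
\begin{equation}\label{rec}
h_n-h_{n+1}=\epsilon^n(\zeta^n-1)\psi .
\end{equation}
In particular $h_0=h_1$. Thus, for $\re k>0$, the function $h_0(\log k)$ equals $R(k,-k^{2s})$ if $\im k>0$, and $R(-k,-k^{2s})$ if $\im k<0$. Since $R(-k,z)\in\cE_-(\delta)$, Lemma \ref{carlson} gives $h_0=h_1=0$.

Now \eqref{rec} yields
\[
h_2=-\epsilon(\zeta-1)\psi,\qquad h_3=-(\zeta-1)(\zeta+1+\epsilon)\psi .
\]
Both constants are nonzero, because $\zeta+1+\epsilon$ is $\zeta$ or $\zeta+2$. Hence, for $\re k>0$ and $\pm\im k>0$, the function $\psi(\log k-2\pi i)$ is a constant multiple of $R(\pm k,-\zeta^{-2}k^{2s})$. A second application of Lemma \ref{carlson} gives $\psi=0$, and then $h_n=0$ for all $n$. Shifting $\sigma$ by multiples of $i\pi$, we obtain
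\[
\mathcal R(\sigma,-\zeta^ne^{2s\sigma})=J(\sigma,-\zeta^ne^{2s\sigma})=0\qquad\mbox{for all }\sigma\in\C,\ n\in\Z .
\]

If $s$ is irrational, the entire function $J(\sigma,\cdot)$ has infinitely many zeros on a circle, so $J\equiv0$. If $s$ is rational, let $\nu$ be the order of $\zeta$ and put $L:=\prod_{n=0}^{\nu-1}(z+\zeta^ne^{2s\sigma})$. The functions $\mathcal R/L$ and $J/L$ are entire. They satisfy \eqref{diff}, since $L$ is invariant under $\sigma\mapsto\sigma+i\pi$, and the growth hypothesis is preserved by \eqref{div}. The argument can therefore be repeated indefinitely. So $J$ is divisible by every power of $L$, and again $J\equiv0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ucp}(a)]
Let $\widehat u(\xi,z)$ be the Fourier transform of $\widetilde u(\cdot,z)\in C_c^\infty(\R^N)$. Fix a ball $B(x_0,\delta)\subset\omega$ and define
\[
E(r,z):=(2\pi)^{-N}\int_{\mathbb S^{N-1}}e^{irx_0\cdot\vartheta}\,\widehat u(r\vartheta,z)\,d\vartheta .
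\]
This function is entire on $\C^2$ and even in $r$. For $r\ge0$ it is $O((1+r)^{-n}e^{M|\re z|})$ for every $n$. The integral
\[
w(y,z):=\int_0^\infty\cos(yr)\,(z+r^{2s})\,r^{N-1}E(r,z)\,dr
\]
is the value at the point $x_0$ and the time $y$ of the solution of the wave equation with Cauchy data $(\widetilde F(\cdot,z),0)$. By finite speed of propagation, $w(y,z)=0$ for $|y|<\delta$. Also $|w|\le C(1+|z|)e^{M|\re z|}$. Therefore
\[
R(k,z):=\frac ik\int_0^\infty e^{iky}w(y,z)\,dy=\int_0^\infty\frac{(z+r^{2s})\,r^{N-1}E(r,z)}{r^2-k^2}\,dr,\qquad k\in\C_+,
\]
belongs to $\cE_+(-\delta)$.

Let $r_0>0$. Indenting the contour below $r_0$ continues $R(k,z)$ to $k$ near $r_0$. Indenting it above $r_0$ continues $R(-k,z)$ to the same neighbourhood. By the residue theorem, these continuations satisfy
\[
R(k,z)-R(-k,z)=\pi i\,(z+k^{2s})\,k^{N-2}E(k,z).
\]
Thus $\mathcal R(\sigma,z):=R(e^\sigma,z)$ is holomorphic for $\sigma$ in a neighbourhood of the strip $0\le\im\sigma\le\pi$. For $\sigma$ near $\R$ it satisfies \eqref{diff} with
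\[
J(\sigma,z):=\pi i\,e^{(N-2)\sigma}E(e^\sigma,z),\qquad\epsilon=(-1)^N .
\]
Since $J$ is entire, \eqref{diff} continues $\mathcal R$ to $\C^2$, one strip at a time. Lemma \ref{mono} gives $E\equiv0$.

This holds for every $x_0\in\omega$. As $E(r,z)$ is real analytic in $x_0$, it holds for every $x_0\in\R^N$. By Fourier inversion, $\widetilde u(x_0,z)=\int_0^\infty r^{N-1}E(r,z)\,dr=0$.
\end{proof}

\subsection{Gaps on the line}

Let $N=1$. We use the two continuations of the symbol $|k|^{2s}$,
\[
\kappa_1(k):=k^{2s}\ \mbox{ on }D_1:=\C\setminus(-\infty,0],\qquad\kappa_2(k):=(-k)^{2s}\ \mbox{ on }D_2:=\C\setminus[0,\infty).
\]
They satisfy $\kappa_2=\zeta^{\mp1}\kappa_1$ in $\C_\pm$. For a function $G$ on $(\C\setminus\R)\times\C$, we write $G\in\cE(a,a')$ if its restrictions to the two half-planes belong to $\cE_+(a)$ and $\cE_-(a')$. We call a pair $(U,V)$ of such functions \emph{compatible} if
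\[
H_i:=V-(z+\kappa_i)U
\]
extends holomorphically to $D_i\times\C$, for $i=1,2$. Note that $H_1-H_2=(\kappa_2-\kappa_1)U$.

Suppose that $\widetilde u$ vanishes on $W=(a,a')$ and that $\omega=(b,b')$. Define
\begin{equation}\label{carleman}
U(k,z):=\begin{cases}\displaystyle\int_{-\infty}^ae^{-ikx}\widetilde u(x,z)\,dx,&k\in\C_+,\\[3mm]
\displaystyle-\int_{a'}^\infty e^{-ikx}\widetilde u(x,z)\,dx,&k\in\C_-,\end{cases}
\end{equation}
and define $V$ in the same way from $\widetilde F$ and $(b,b')$. By \eqref{lap}, $U\in\cE(a,a')$ and $V\in\cE(b,b')$.

This pair is compatible. Indeed, the jumps of $U$ and $V$ across $\R$, in the sense of distributions, are the Fourier transforms of $\widetilde u$ and $\widetilde F$. By \eqref{lap}, $H_1$ has no jump across $(0,\infty)$ and $H_2$ has none across $(-\infty,0)$. Holomorphic functions of moderate growth with equal distributional boundary values continue each other \cite[Section 3.1]{Ho}, so $H_i(\cdot,z)$ extends to $D_i$ for each $z$. The extension is locally bounded in $(k,z)$ by \eqref{disc}. It is then jointly holomorphic, by the theorems of Vitali and Hartogs.

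For $j\ge-1$, put
\[
\theta_j:=\zeta^{(-1)^jj},\qquad p_j:=z+\theta_j\kappa_1,\qquad q_j:=z+\theta_j^{-1}\kappa_2 .
\]
Let $\Pi_j$ be $\C_+$ for even $j$ and $\C_-$ for odd $j$. In $\Pi_j$ we have $\kappa_2=\theta_j\theta_{j+1}\kappa_1$, and therefore
\begin{equation}\label{swap}
q_j=p_{j+1},\qquad q_{j+1}=p_j\qquad\mbox{for }k\in\Pi_j .
\end{equation}

\begin{lemma}\label{descent}
Let $a<a'\le b<b'$, and let $U\in\cE(a,a')$ and $V\in\cE(b,b')$ be compatible. Let $m\ge0$ be an integer such that $(2n-1)s\notin\Z$ for $0\le n\le m$. Then $H_1/(p_0\cdots p_m)$ is holomorphic on $D_1\times\C$, and $H_2/(q_0\cdots q_m)$ is holomorphic on $D_2\times\C$.
\end{lemma}

\begin{proof}
Let $\mathcal S_j$ be $\cE_+(a)$ for even $j$ and $\cE_-(b')$ for odd $j$. Membership in $\mathcal S_j$ always refers to the restriction to $\Pi_j\times\C$. Put
\[
H_1^n:=H_1/(p_0\cdots p_{n-1}),\qquad H_2^n:=H_2/(q_0\cdots q_{n-1}).
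\]
We prove by induction, for $0\le n\le m+1$, that $H_i^n$ is holomorphic on $D_i\times\C$ and that
\begin{equation}\label{ind}
H_1^n,\,H_2^n\in\cE(b,a'),\qquad H_1^n-H_2^n\in\mathcal S_n,\qquad p_{n-1}H_1^n-q_{n-1}H_2^n\in\mathcal S_{n-1}.
\end{equation}

Let $n=0$. The first property follows from $a\le b$ and $a'\le b'$, and the second from $H_1-H_2=(\kappa_2-\kappa_1)U$. For the third, \eqref{swap} gives, in $\C_-$,
\[
p_{-1}H_1-q_{-1}H_2=q_0H_1-p_0H_2=(\kappa_2-\kappa_1)V .
\]

Assume the claim for some $n\le m$. Since $\theta_n/\theta_{n-1}=\zeta^{\pm(2n-1)}\ne1$, the difference $p_{n-1}-p_n$ is a nonzero constant multiple of $\kappa_1$. In $\Pi_{n-1}$ we have $q_{n-1}=p_n$ and $q_n=p_{n-1}$. Hence
\[
G:=\frac{p_{n-1}H_1^n-p_nH_2^n}{p_{n-1}-p_n}\in\mathcal S_{n-1},
\]
and, for $k\in\Pi_{n-1}$, we have $G=H_1^n$ on the curve $p_n=0$ and $G=H_2^n$ on the curve $q_n=0$.

Apply Lemma \ref{carlson} to $h(k):=H_1^n(k,-\theta_nk^{2s})$, using $G$ in $\Pi_{n-1}$ and $H_1^n$ in $\Pi_n$. The exponents $(a_+,a_-)$ are $(a,a')$ if $\Pi_{n-1}=\C_+$, and $(b,b')$ if $\Pi_{n-1}=\C_-$. In both cases $a_+<a_-$. So $H_1^n$ vanishes on $p_n=0$, first for $\re k>0$ and then for all $k\in D_1$. The same argument, after the substitution $k\mapsto-k$, shows that $H_2^n$ vanishes on $q_n=0$.

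Thus $H_1^{n+1}$ and $H_2^{n+1}$ are holomorphic, and they belong to $\cE(b,a')$ by \eqref{div}. In $\Pi_{n-1}=\Pi_{n+1}$,
\[
p_nq_n\big(H_1^{n+1}-H_2^{n+1}\big)=p_{n-1}H_1^n-q_{n-1}H_2^n\in\mathcal S_{n+1},
\]
and \eqref{div} gives the second property in \eqref{ind} for $n+1$. The third follows from the identity $p_nH_1^{n+1}-q_nH_2^{n+1}=H_1^n-H_2^n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ucp}(b)]
After shrinking the intervals and reflecting if necessary, we may assume that $W=(a,a')$ lies to the left of $\omega=(b,b')$. Since $s\notin\Qo$, Lemma \ref{descent} applies for every $m$. So the entire function $H_i(k,\cdot)$ has arbitrarily many zeros, counted with multiplicity, on the circle $|z|=|k|^{2s}$. Hence $H_1=H_2=0$. It follows that $U=0$, and then $\widetilde u=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{ucp}(c)]
By part (b), we may assume that $s=l/(2m+1)$ in lowest terms, with $m\ge1$. We may also assume that $W=(a,a')$, $\omega=(b,b')$ and $W^*=(c,c')$, with $a'\le b$ and $b'\le c$. Define $U^*$ by \eqref{carleman} with $W^*$ in place of $W$. Then $G:=U^*-U=\int_{a'}^ce^{-ikx}\widetilde u\,dx$. We use only the following properties:
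\begin{itemize}
\item[(P)] $U\in\cE(a,a')$, $V\in\cE(b,b')$, $U^*\in\cE(c,c')$; the pairs $(U,V)$ and $(U^*,V)$ are compatible; and $G$ extends holomorphically to $(\C\setminus\{0\})\times\C$.
\end{itemize}

Let $H_i^*:=V-(z+\kappa_i)U^*$. Apply Lemma \ref{descent} to $(U,V)$ and to the reflected pair $(U^*(-k,z),V(-k,z))$. Since the reflection exchanges $\kappa_1$ and $\kappa_2$, we obtain, for $0\le j\le m$,
\begin{equation}\label{zeros}
H_1(k,-\theta_j\kappa_1)=H_1^*(k,-\theta_j^{-1}\kappa_1)=0,\qquad H_2(k,-\theta_j^{-1}\kappa_2)=H_2^*(k,-\theta_j\kappa_2)=0 .
\end{equation}

The function $H_2$ vanishes on $q_2=0$. This is contained in \eqref{zeros} if $m\ge2$, and for $m=1$ it holds because $\theta_2=\theta_1$. In $\C_-$ we have $q_2=p_1$. Therefore $H_1$ and $H_2$, and hence $U$, vanish on the part of the curve $p_1=0$ that lies over $\C_-$. On that part, $G$ agrees with $U^*\in\cE_-(c')$. Over $\C_+$ we have $G\in\cE_+(c)$. Since $c<c'$, Lemma \ref{carlson} and analytic continuation give
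\[
G(e^\sigma,-\zeta^{-1}e^{2s\sigma})=0\qquad\mbox{for all }\sigma\in\C .
\]
The shift $\sigma\mapsto\sigma+2\pi i$ multiplies $e^{2s\sigma}$ by $\zeta^2$, which is a primitive root of unity of order $2m+1$. So $G$ vanishes at all the zeros with $k\ne0$ of
\[
L(k,z):=z^{2m+1}+k^{2l}=\prod_{n=-m}^m(z+\zeta^n\kappa_i),\qquad i=1,2 .
\]

Consequently $H_i=H_i^*$ at these zeros. The numbers $\theta_j^{\pm1}$, $0\le j\le m$, exhaust the powers of $\zeta$. By \eqref{zeros}, all four functions $H_i,H_i^*$ are thus divisible by $L$, and so are $U$, $U^*$ and $V$. By \eqref{div}, the triple $(U/L,V/L,U^*/L)$ again has the properties (P). Repeating the argument, we find that $U$ is divisible by every power of $L$. Hence $U=0$ and $\widetilde u=0$.
\end{proof}

\begin{remark}
We comment on the scope of Theorem \ref{ucp}.
\begin{enumerate}
\item The bound $s\le\frac12$ is sharp. For $N=1$ and $s>\frac12$, an interior control in a small subinterval can drive zero to a nonzero state and back \cite{BH}. This gives a nonzero compactly supported function that solves the equation in the rest of $(-1,1)$. The condition $s\notin\Qo$ in (b) is sharp by Theorem \ref{flex}.

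\item A smooth potential can destroy the conclusion. Let $0\le f\in C_c^\infty(\R^N\setminus\overline\omega)$ be nonzero, and let $v\in C_c^\infty(\R^N)$ equal the positive function $-Af$ near $\overline\omega$. For every $\chi\in C_c^\infty(\R)$, the function $u=\chi v+\chi'f$ solves $\partial_tu+Au=(Av/v)\,u$ in $\omega\times\R$.

\item Part (a) holds for the fractional wave operator $\partial_t^2+A$ for all $0<s<1$. One replaces $e^{-zt}$ by each of the kernels $\cosh(t\sqrt z)$ and $\sinh(t\sqrt z)/\sqrt z$, and $|\re z|$ by $|z|^{1/2}$ in the estimates. Lemma \ref{carlson} remains true because $|k|^s=o(|k|)$, and the rest of the proof is unchanged.
\end{enumerate}
\end{remark}

\section{Proofs of the main results}\label{sec4}

\begin{proof}[\bf Proof of Theorem \ref{rigid}]
We prove one statement that contains all three. Let $v$ be a steady state, let $\varphi_1,\dots,\varphi_n$ be eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_n$, and put
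\[
S(x,t):=v(x)+\sum_{j=1}^nc_je^{-\lambda_jt}\varphi_j(x),\qquad c_j\in\R .
\]
We claim that if a trajectory $y$ satisfies $y(\cdot,0)=S(\cdot,0)$ and $y(\cdot,T)=0$ in $\omega$, then $y=0$ and $S=0$.

We may take $\omega$ to be a ball. Let $w$ equal $S$ for $t<0$, $y$ for $0<t<T$, and $0$ for $t>T$. Then $w\in\mathcal M_s$, and by \eqref{green} it solves the equation in $\omega\times\R$. Let $\mathcal P:=\partial_t\prod_j(\partial_t+\lambda_j)$, so that $\mathcal PS=0$. For $\varrho\in C_c^\infty(\R)$, the convolution in time $w*\mathcal P\varrho$ belongs to $\mathcal M_s$ and solves the equation in $\omega\times\R$. It vanishes for large $|t|$ and for a.e.\ $x\notin\Omega\cup\cO$. Under (R1), (R2) or (R3), it is zero by part (a), (b) or (c) of Theorem \ref{ucp}, respectively. Hence $\mathcal Pw=0$. This is an ordinary differential equation in $t$, and $w=0$ for $t>T$. So $w=0$, which proves the claim.

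Assertions (1) and (3) follow by taking $y=u-\overline u$. Assertion (2) follows by taking $y=u-v^1$ and $S=v^0-v^1$.
\end{proof}

\begin{remark}
The proof uses the equation only in $\omega$. Theorem \ref{rigid} therefore remains true if the trajectories are also driven by interior sources in $L^2(\Omega\times(0,T))$ that vanish in $\omega\times(0,T)$. In (1), the two snapshots then determine the source as well, with no assumption on its dependence on time.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{flex}]
Put $m=0$ in case (I). In case (II), write $s=l/(2m+1)$ with positive integers $l,m$.

{\bf Step 1: two factorizations.} Let $X:=(-ik)^{2s}$ and $Y:=(ik)^{2s}$, which are holomorphic in $\C_+$ and $\C_-$, respectively. For real $k\ne0$, put $\lambda:=|k|^{2s}$ and $\eta:=e^{i\pi s\,{\rm sgn}\,k}$. Then $X=\eta^{-1}\lambda$ and $Y=\eta\lambda$. With $B(w):=1+2\cos(\pi s)w+w^2$, we have
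\begin{equation}\label{fact1}
\Big(1+\frac z\lambda\Big)\Big(1+\frac{z\lambda}{X^2}\Big)=B\Big(\frac zX\Big),\qquad\Big(1+\frac z\lambda\Big)\Big(1+\frac{z\lambda}{Y^2}\Big)=B\Big(\frac zY\Big).
\end{equation}
In case (II), define also
\[
P(w):=\prod_{j=1}^m\big(1+e^{i\pi s(4j-1)}w\big),\qquad Q(w):=\prod_{j=0}^m\big(1+e^{i\pi s(4j+1)}w\big).
\]
The sets $\{3,7,\dots,4m-1\}$ and $\{1,5,\dots,4m+1\}$ are invariant under $n\mapsto4m+2-n$, and $e^{i\pi s(4m+2)}=1$. So $P$ and $Q$ have real coefficients, and $e^{i\pi s}$ may be replaced by $\eta$ in their definitions. This gives
\[
P\Big(\frac zY\Big)=\prod_{j=1}^m\Big(1+\eta^{4j-2}\frac z\lambda\Big),\qquad Q\Big(\frac zX\Big)=\prod_{j=1}^{m+1}\Big(1+\eta^{4j-2}\frac z\lambda\Big).
\]
Since $\eta^{4m+2}=1$, we obtain
\begin{equation}\label{fact2}
\Big(1+\frac z\lambda\Big)P\Big(\frac zY\Big)=Q\Big(\frac zX\Big).
\end{equation}

{\bf Step 2: the space $\mathcal G$.} Let $\gamma\in C_c^\infty(\cO)$. The function $v_\gamma\in H^s(\R)\cap L^\infty(\R)$ has compact support, and $f:=Av_\gamma$ vanishes in $(-1,1)$. A smooth partition of unity gives $f=f_-+f_+$, with supports in $(-\infty,-1]$ and $[1,\infty)$.

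Let $M:=m+2$. We first require that $\int x^jv_\gamma\,dx=0$ for $0\le j<M$. A Taylor expansion of the kernel of $A$ then gives $f(x)=O(|x|^{-1-2s-M})$ at infinity, so the moments of $f_\pm$ are defined up to order $M$. We require next that $\langle f_\pm,x^j\rangle=0$ for $0\le j<M$. These conditions define a subspace $\mathcal G$ of codimension at most $3M$.

Let $\gamma\in\mathcal G$ and $0\le j\le m+2$. The function $\widehat f_+$ is holomorphic in $\C_-$ and continuous up to $\R$. In the closed half-plane it is $O(|k|^M)$ at the origin and $O(|k|^Ce^{\im k})$ at infinity. Since $2sj\le M$, the function $Y^{-j}\widehat f_+$ is bounded near the origin and has the same bound at infinity. By the Paley--Wiener theorem, it is the Fourier transform of a distribution supported in $[1,\infty)$. In the same way, $X^{-j}\widehat f_-$ and $Y^{-j}\widehat v_\gamma$ are the transforms of distributions supported in $(-\infty,-1]$ and $[-1,\infty)$, respectively. All these distributions are real.

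{\bf Step 3: the trajectories.} Define $v_0,\dots,v_{m+1}$ by
\[
\Phi(k,z):=\sum_{j=0}^{m+1}z^j\widehat v_j(k)=\begin{cases}\widehat v_\gamma+z\big(X^{-2}\widehat f_-+Y^{-2}\widehat f_+\big)&\mbox{in case (I)},\\[1mm]
P(z/Y)\big(\widehat v_\gamma+zY^{-2}\widehat f_+\big)&\mbox{in case (II)}.\end{cases}
\]
Then $v_0=v_\gamma$ and the $v_j$ are real. In case (II) they are supported in $[-1,\infty)$.

We check that $v_j\in H^s\cap L^\infty$ for $j\ge1$. The transform $\widehat v_j$ is locally bounded, so only high frequencies matter. In the Sobolev and H\"older--Zygmund scales, we have $v_\gamma\in H^s\cap B^0_{\infty,\infty}$, and hence $f_\pm\in H^{-s}\cap B^{-2s}_{\infty,\infty}$. To form $v_j$, we apply multipliers of order at most $-2s$ to $v_\gamma$, and of order at most $-4s$ to $f_\pm$. Therefore $v_j\in H^{3s}\cap B^{2s}_{\infty,\infty}\subset H^s\cap L^\infty$.

Since $\lambda\widehat v_\gamma=\widehat f_-+\widehat f_+$, the identities \eqref{fact1} and \eqref{fact2} give
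\[
(z+\lambda)\Phi=\begin{cases}B(z/X)\,\widehat f_-+B(z/Y)\,\widehat f_+&\mbox{in case (I)},\\[1mm]
Q(z/X)\,\widehat f_-+P(z/Y)B(z/Y)\,\widehat f_+&\mbox{in case (II)}.\end{cases}
\]
The right-hand side is a polynomial in $z$ of degree at most $m+2$. By Step 2, each of its coefficients is the transform of a distribution that vanishes in $(-1,1)$. With $v_{-1}=v_{m+2}=0$, this says that
\[
v_{j-1}+Av_j=0\quad\mbox{in }(-1,1),\qquad0\le j\le m+2 .
\]
Hence $(\partial_t+A)u_\chi=\sum_{j=0}^{m+2}\chi^{(j)}(v_{j-1}+Av_j)=0$ in $(-1,1)\times\R$, and \eqref{flat} is a trajectory.

{\bf Step 4: the transitions.} Fix a smooth function $\chi_1:\R\to[0,1]$ that equals $0$ near $t=0$ and $1$ near $t=1$, and put $\chi(t):=\chi_1(t/T)$. The trajectory
\[
v^0+u_\chi=(1-\chi)v^0+\chi v^1+\sum_{j=1}^{m+1}T^{-j}\chi_1^{(j)}(t/T)\,v_j
\]
joins $v^0$ to $v^1$ in time $T$. If $v^0,v^1\ge\alpha$ in $\cO$ and $T\ge1$, its control is at least $\alpha-C/T$, with $C$ independent of $T$. This is non-negative for large $T$.
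\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{class}]
Since $|\partial\cO|=0$, each exterior half-line either lies in $\cO$ up to a null set, or contains an open interval disjoint from $\cO$. So if (4) fails, then (R2) or (R3) holds. Theorem \ref{rigid} then excludes (1) and (2), and it excludes (3) for every $T$.

Assume (4). After a reflection if necessary, Theorem \ref{flex} applies to a region contained in $\cO$ up to a null set. Choose $\gamma\in\mathcal G$ with $0<\|\gamma\|_\infty\le\frac12$. The steady states with exterior data $1$ and $1+\gamma$ on $\cO$ are distinct and positive. Step 4 above joins them with a bounded non-negative control, which gives (2) and (1). Finally, let $T>0$ and take $\chi\in C_c^\infty(0,T)$ with $\int\chi=1$. Then $u_\chi$ vanishes at $t=0$ and $t=T$, while $\int_0^Tu_\chi\,dt=v_\gamma\ne0$. This gives (3).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{positive}]
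Suppose that the first assertion fails for some $T$. Then there are orders $s_n\to s_*$ and non-negative trajectories $u_n$ of order $s_n$ such that, with $v_n^i:=v_{s_n,\gamma^i}$,
\[
u_n(\cdot,0)=v_n^0\ \mbox{ in }\Omega,\qquad\|u_n(\cdot,T)-v_n^1\|_{L^2(\Omega)}\to0 .
\]

{\bf Step 1: a bound on the mass.} As in \cite{LTZ,ABPWZ}, positivity gives compactness in a space of measures. Fix a nonzero function $0\le\phi\in C_c^\infty(\Omega)$. The function $A_s\phi(x)$ is continuous in $(s,x)$, and it is strictly negative wherever $\phi(x)=0$. For large $|x|$ it is at most $-c(1+|x|)^{-N-2s}$, locally uniformly in $s$. By compactness there are $C,c>0$, independent of $n$, such that
\[
A_{s_n}\phi\le C\phi-c\,(1+|x|)^{-N-2s_n}\qquad\mbox{in }\R^N .
\]
Using $e^{Ct}\phi(x)$ in \eqref{green}, we obtain
\begin{equation}\label{mass}
c\int_0^T\!\!\int_{\R^N}\frac{u_n(x,t)}{(1+|x|)^{N+2s_n}}\,dx\,dt\le e^{CT}\int_\Omega u_n(x,T)\phi(x)\,dx\le C' .
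\end{equation}

{\bf Step 2: passage to the limit.} Extend $u_n$ by $v_n^0$ for $t<0$ and by $v_n^1$ for $t>T$. Along a subsequence, $v_n^i\to v^i$ weakly-$\star$ in $L^\infty(\R^N)$, and $u_n$ converges vaguely to a non-negative measure $u$ supported in $\overline{\Omega\cup\cO}\times\R$. By \eqref{mass}, $u\in\mathcal M_{s_*}$. Moreover, $u=v^0$ for $t<0$, $u=v^1$ for $t>T$, and $v^i=\gamma^i$ in $\cO$.

If $\cO$ is unbounded, mass may escape to infinity. To avoid this loss, we test against a spatial derivative. For $\psi\in C_c^\infty(\Omega\times\R)$, formula \eqref{green} gives
\[
\iint u_n\,(-\partial_t+A_{s_n})\partial_{x_1}\psi\,dx\,dt=\int_\Omega\big(v_n^1-u_n(\cdot,T)\big)\,\partial_{x_1}\psi(\cdot,T)\,dx\longrightarrow0 .
\]
The functions $A_{s_n}\partial_{x_1}\psi$ converge uniformly and are bounded by $C(1+|x|)^{-N-1-2s_n}$. By \eqref{mass} and the bounds on $v_n^i$, the region $|x|>r$ contributes $O(1/r)$, uniformly in $n$. Hence
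\[
\int(-\partial_t+A_{s_*})\partial_{x_1}\psi\,du=0 .
\]

{\bf Step 3: conclusion.} Let $\varrho\in C_c^\infty(\R^{N+1})$ be supported near the origin. The function $u*\partial_{x_1}\partial_t\varrho$ belongs to $\mathcal M_{s_*}$, vanishes for large $|t|$, and solves the equation in $\omega\times\R$ for a ball $\omega\subset\Omega$. By (R) and Theorem \ref{ucp}, it is zero. So $\partial_{x_1}u$ is independent of $t$, and $\partial_{x_1}(v^1-v^0)=0$. Now $v^1-v^0$ has compact support under (R1), and it vanishes on an interval of the line under (R2) or (R3). Hence $v^1=v^0$, which contradicts $\gamma^1\ne\gamma^0$.

For the last assertion, the stated hypotheses imply (R) for $s_*=\frac12$, since $\frac12\notin\Qo$. If $T_{\min}(s)<T$, then $d(s,T)=0$, because a trajectory that has reached $v_{s,\gamma^1}$ can stay there. So for each $T$ we have $T_{\min}(s)\ge T$ when $s$ is close to $\frac12$.
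\end{proof}

\section{Concluding remarks}\label{sec5}

For $s\le\frac12$ and a bounded control region, the loss of controllability affects every pair of distinct steady states and every eigenfunction. On the interval, unbounded regions can restore some transitions, and for one-sided controls this depends on the arithmetic of $s$. The following questions remain open.

\begin{itemize}
\item[1.] \textbf{Unbounded control regions in higher dimensions.} Theorem \ref{ucp}(a) uses compact support to continue the spherical means of $\widehat u$. We do not know whether, for $N\ge2$ and $s\notin\Qo$, vanishing in one open cylinder $W\times\R$ is enough.

\item[2.] \textbf{The null controllable states.} Under (R), Theorem \ref{rigid} excludes nonzero steady states, nonzero finite sums of eigenfunctions, and nonzero data that vanish in some open subset of $\Omega$. It does not show that zero is the only null controllable state. A description of these states, in the spirit of \cite{HK}, is still missing.

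\item[3.] \textbf{Rates.} Theorem \ref{positive} is proved by compactness and gives no explicit bound. It would be useful to determine how fast $d(s,T)$ decays as $T\to\infty$ when $s\le\frac12$.
\end{itemize}

\end{document}
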